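# With Friends Like These: Sharp Limits for Shapley-Based Helping Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centrality extension of a coalitional game lets every coalition enlist its neighbors in a network. We determine how much Shapley value a player is sure to keep under this operation. In a monotone game of total value 1, on a graph of maximum degree at most $\Delta$, a Shapley value $\sigma$ becomes at least $\frac{1}{\Delta+1}\max\{0,\,2^{-\Delta}(1+\sigma)^{\Delta+1}-1\}$. This is best possible for every $\sigma$ and $\Delta$. The proof uses a stochastic-domination version of Finner's inequality for monotone functions of independent bits. We also show that the Shapley-based helping centrality of Istrate, Bonchiş and Gatina can be negative, even when no player has more than one skill. This answers a question of theirs and refutes one of their theorems. For such games we find the exact worst case.

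## 1 Introduction

A basic idea in game-theoretic network analysis is to credit a group of nodes with everything within one step of it [2, 3]. Istrate, Bonchiş and Gatina [1] applied this idea to agents who combine skills to complete tasks. From a game $v$ they form its *centrality extension* $v_{cen}(S)=v(S\cup N(S))$. They measure the help that a node $x$ draws from its neighbors by subtracting a fraction of its Shapley value $Sh[v](x)$ from $Sh[v_{cen}](x)$. After rescaling, this is the *Shapley-based helping centrality* $HC(x)$.

The definition presumes that *a player keeps a definite fraction of its value when everybody may call on friends*. A dictator with $\Delta$ neighbors, for instance, must share its power with them and keeps $1/(\Delta+1)$. Theorem 7 of [1] asserts that $HC\geq 0$ whenever each player has at most one skill, and Theorem 10 asserts the same when each task needs a single skill. The case of general skill games is left open there.

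Our goal is **to find out exactly what a player is guaranteed to keep.**

We first show that no fixed fraction is guaranteed. Theorem 7 of [1] fails on every graph that is neither complete nor edgeless. With at least four players, the only single-task games that have $HC\ge0$ on all graphs are those equivalent to requiring one skill (Theorem 1).

Our main result (Theorem 2) gives the optimal guarantee for monotone games of total value 1 under a degree bound $\Delta$. It has a threshold at $2^{\Delta/(\Delta+1)}-1$. A player with any smaller Shapley value can become a null player, while a player with a larger one cannot. The proof rests on a probabilistic inequality that may be useful elsewhere (Theorem 3).

Finally, we ask how negative $HC$ can be in terms of the parameter $\Delta^*$ in its definition. We give the exact answer when each player has at most one skill (Theorem 4), and the answer within a factor $(\Delta^*+2)/(\Delta^*+1)$ for all skill games (Theorem 5).

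Proofs omitted from the main text are given in full in the Supplemental Material. References to [1] are to its arXiv version of September 2019.

## 2 Preliminaries and Notations

**Graphs.** Graphs $G=(V,E)$ are finite, simple and undirected, with $n=|V|$. For $S\subseteq V$, let $N(S)$ be the set of vertices with a neighbor in $S$, and let $\hat N(S)=S\cup N(S)$. We write $x$ for $\{x\}$ when convenient. For a set $W$, the random set $W_p$ contains each element of $W$ independently with probability $p$.

**Coalitional games.** A *game* is a function $v:2^V\to\mathbb R$ with $v(\emptyset)=0$. It is *monotone* if it is nondecreasing under inclusion, and *normalized* if $v(V)=1$.

Let the players arrive at independent uniform times in $[0,1]$. The *Shapley value* of $x$ is its expected marginal contribution to the earlier players. Conditioning on the arrival time of $x$ gives Owen's formula [5]:

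$$Sh[v](x)=\int_0^1 \mathbb E\,[v(W_p\cup x)-v(W_p)]\,dp,\qquad W=V\setminus x. \tag{1}$$

A player is *null* if all its marginal contributions vanish. In a monotone game this is equivalent to having Shapley value 0. In a monotone $\{0,1\}$-valued game, coalitions *win* or *lose*, and $x$ is *pivotal* if its arrival turns a losing coalition into a winning one. A *veto player* belongs to every winning coalition.

**Skill games.** We use cooperative skill games (CSG) [4] in the multiset form of [1]. A skill $s$ is held by a set $P(s)$ of $n_s$ players. A task $t$ has a nonnegative profit and requires $k_{s,t}\ge 1$ holders of each skill $s$ in some nonempty list. The value of a coalition is the total profit of the tasks it can complete. We assume that $V$ can complete every task. A normalized CSG is then a convex combination of *single-task games*, which have one task of profit 1.

A *blocker* of $t$ is a set $C\subseteq P(s)$ with $|C|=n_s-k_{s,t}+1$, where $t$ requires $s$. **A coalition completes a task iff it meets all its blockers.**

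Every nonempty family of nonempty sets is the family of blockers of a task: introduce one skill for each set. Thus every normalized monotone $\{0,1\}$-valued game is a single-task game, with the complements of losing coalitions as blockers. Decomposing into level sets shows that every monotone game is a CSG.

**Helping centrality.** When $v$, $G$ and $x$ are understood, put

$$v_{cen}(S)=v(\hat N(S)),\qquad \sigma=Sh[v](x),\qquad \sigma'=Sh[v_{cen}](x).$$

For a single-task game, $S$ wins in $v_{cen}$ iff it meets $\hat N(C)$ for every blocker $C$.

**Definition 1** ([1]). Let $\Delta^*$ be the maximum of $|\hat N(C)\setminus C|$ over all blockers $C$ of all tasks. Then

$$HC(x)=\frac{(\Delta^*+1)\,\sigma'-\sigma}{\Delta^*}.$$

If $\Delta^*=0$, then $v_{cen}=v$ and $HC$ is undefined. Statements about $HC$ refer only to instances with $\Delta^*\geq1$. This condition is automatic when $\sigma'\neq\sigma$.

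## 3 Helping Centrality Can Be Negative

**Example 1.** Play the classical glove game on the path $x - y - z$. Players $x,y$ have skill $L$, player $z$ has skill $R$, and the only task is $\{L,R\}$. The blockers are $\{x,y\}$ and $\{z\}$, so $\Delta^*=1$.

In $v$, player $x$ is pivotal only in the order $z,x,y$, so $\sigma=1/6$. In $v_{cen}$, a coalition wins iff it meets $\{y,z\}$, so $\sigma'=0$. Hence $HC(x)=-1/6$.

Each player here has one skill, so the example contradicts the nonnegativity assertion of [1, Theorem 7]. The argument given there restricts attention to orders in which $x$ is pivotal in $v$. It then treats the position of $x$ relative to the outside neighbors of a blocker as uniform. In Example 1, however, pivotality forces the outside neighbor $z$ to come first.

The failure is widespread.

**Theorem 1.**

(a) *Let $G$ have at least one edge. Then $HC\geq0$ for all CSG on $G$ iff $G$ is complete. If $G$ is not complete, some single-task game with two skills, and at most one skill per player, has a player with $\sigma>0=\sigma'$.*

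(b) *Let $v$ be a single-task game with $n\geq4$ players. Then $HC\geq0$ on all graphs on $V$ iff there is a set $C$ such that the winning coalitions are exactly those meeting $C$.*

The games in (b) are equivalent to single-task *pure skill games*, whose nonnegativity was shown in [1, Theorem 10]. So that result extends to no further single-task game on four or more players. By (a), no other positive scaling constant can repair Definition 1.

## 4 The Optimal Guarantee under a Degree Bound

For an integer $\Delta\geq1$ define

$$\varphi_\Delta(u)=\frac1{\Delta+1}\max\Big\{0,\ 2\Big(\frac{1+u}{2}\Big)^{\Delta+1}-1\Big\},\qquad \theta_\Delta=2^{\Delta/(\Delta+1)}-1 .$$

The function $\varphi_\Delta$ vanishes on $[0,\theta_\Delta]$ and then increases to $\varphi_\Delta(1)=1/(\Delta+1)$, the share of a dictator.

**Theorem 2.** *Let $\Delta\geq 1$.*

(a) *For every normalized monotone game $v$, every graph of maximum degree at most $\Delta$, and every player $x$,*

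$$Sh[v_{cen}](x)\ \geq\ \varphi_\Delta\big(Sh[v](x)\big).$$

(b) *For every $u\in[0,1]$ and $\varepsilon>0$, some normalized CSG on a $\Delta$-regular graph has a player with $\sigma=u$ and $\sigma'\leq\varphi_\Delta(u)+\varepsilon$. If $u<\theta_\Delta$, one can have $\sigma'=0$.*

**Corollary 1.** *Among normalized monotone games on graphs of maximum degree at most $\Delta$, the supremum of $Sh[v](x)$ over players that are null in $v_{cen}$ is $\theta_\Delta$. This is also the least constant $c$ for which $\sigma'\geq(\sigma-c)/(\Delta+1)$ always holds.*

*Proof.* Theorem 2 gives the first statement, which forces $c\geq\theta_\Delta$. For $u>\theta_\Delta$, the derivative of $(\Delta+1)\varphi_\Delta(u)$ is $(\Delta+1)(\frac{1+u}2)^{\Delta}\geq\frac{\Delta+1}2\geq1$. Hence $(\Delta+1)\varphi_\Delta(u)\geq u-\theta_\Delta$ on $[0,1]$. ∎

The first thresholds are $\theta_1\approx0.414$, $\theta_2\approx0.587$ and $\theta_3\approx0.682$. In general $\theta_\Delta=1-\frac{2\ln2}{\Delta}+O(\Delta^{-2})$.

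### 4.1 A Domination Inequality

To prove (a) we must limit what the other players can achieve by enlisting their neighbors. We do so by comparing the neighborhood of a random set with a set whose elements are chosen independently. A family of functions is *read-$d$* if each variable affects at most $d$ of them.

**Theorem 3.** *Let $d\geq1$, and let $Y_1,\dots,Y_r$ be a read-$d$ family of nondecreasing $\{0,1\}$-valued functions of finitely many independent bits. Let $R$ contain each $i\in\{1,\dots,r\}$ independently with probability $\Pr[Y_i=1]^{1/d}$. Then every nondecreasing set function $h$ satisfies*

$$\mathbb E\,h(\{i:Y_i=1\})\ \leq\ \mathbb E\,h(R).$$

When $h$ is the indicator of the full set, this is an instance of Finner's inequality [6]. We need all nondecreasing $h$, because $h$ will be the game itself. The exponent $1/d$ is optimal, as $d$ copies of one bit show.

We also use a standard rearrangement bound.

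**Lemma 1.** *Let $d\geq1$, and let $w:[0,1]\to[0,1]$ have integral $\gamma$. Then $\int_0^1p^{d-1}w(p)\,dp$ and $\int_0^1(1-p)^{d-1}w(p)\,dp$ are both at least $\gamma^d/d$.*

*Proof.* Integrate the pointwise inequality $(p^{d-1}-\gamma^{d-1})(w(p)-\mathbf 1_{[0,\gamma]}(p))\geq0$. For the second integral, apply the result to $w(1-p)$. ∎

### 4.2 The Lower Bound

*Proof of Theorem 2(a).* Put $d=\Delta+1$, $W=V\setminus x$ and $U=V\setminus\hat N(x)$. Define

$$f(p)=\mathbb E\,v(W_p),\qquad g(p)=\mathbb E\,v(W_p\cup x),\qquad \beta=\int_0^1(1-f),\qquad\gamma=\int_0^1 g.$$

Both $f$ and $g$ take values in $[0,1]$, and (1) gives $\beta+\gamma=1+\sigma$.

The set $W_p$ avoids $N(x)$ with probability $(1-p)^{\deg(x)}$. Conditioned on this, it is distributed as $U_p$. Since marginal contributions in $v_{cen}$ are nonnegative,

$$\sigma'\geq\int_0^1(1-p)^{\deg(x)}\,\mathbb E\big[v(\hat N(U_p\cup x))-v(\hat N(U_p))\big]\,dp. \tag{2}$$

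Under the coupling $U_p=W_p\cap U$ we have $\hat N(U_p\cup x)\supseteq W_p\cup x$. Therefore

$$\mathbb E\,v(\hat N(U_p\cup x))\geq g(p). \tag{3}$$

Inequalities (2) and (3) hold on every graph. We now use the degree bound.

The set $\hat N(U_p)$ lies in $W$. The indicators of the events $y\in\hat N(U_p)$, for $y\in W$, are nondecreasing functions of the bits defining $U_p$. They form a read-$d$ family, since the bit of $z$ affects only the indicators with $y\in\hat N(z)$. Each has mean at most $1-(1-p)^d$. Define $q=q(p)$ by

$$q^d=1-(1-p)^d.$$

Theorem 3 and the monotonicity of $v$ give

$$\mathbb E\,v(\hat N(U_p))\leq f(q). \tag{4}$$

The expectation in (2) is nonnegative, so we may first replace $\deg(x)$ by $d-1$ and then insert (3) and (4). The map $p\mapsto q$ is an increasing bijection of $[0,1]$, with $q^{d-1}dq=(1-p)^{d-1}dp$. Hence

$$
\begin{aligned}
\sigma'&\geq\int_0^1(1-p)^{d-1}g(p)\,dp-\int_0^1q^{d-1}f(q)\,dq\\
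&=\int_0^1(1-p)^{d-1}g(p)\,dp+\int_0^1q^{d-1}(1-f(q))\,dq-\frac1d\\
&\geq\frac{\gamma^d+\beta^d-1}{d}\ \geq\ \frac1d\Big(2\Big(\frac{1+\sigma}2\Big)^d-1\Big).
\end{aligned}
$$

The last line uses Lemma 1 and then convexity. Together with $\sigma'\geq0$, this proves the claim. ∎

### 4.3 The Extremal Games

**Example 2.** Let $G$ consist of disjoint cliques $Q_0,Q_1,\dots,Q_m$ of size $\Delta+1$, with $x\in Q_0$. Call $Q_1,\dots,Q_m$ *teams*. Fix integers $1\leq\ell\leq k$ with $k+\ell=m+1$. A coalition wins if

- it contains at least $k$ whole teams, or
- it contains $x$ and meets at least $\ell$ teams.

Player $x$ is valuable because it lets a representative stand in for a whole team. Once representatives can enlist their teammates, that service is worthless. In particular, $x$ is null in $v_{cen}$ when $k=\ell$. Varying the ratio $k/(m+1)$ traces out the increasing part of $\varphi_\Delta$ in the limit, which is how we prove Theorem 2(b).

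The same example shows that the Banzhaf value has no threshold below 1. Take $k=\ell$. A uniformly random coalition contains a given team with probability less than $1/2$, and meets it with probability greater than $1/2$. By the law of large numbers, the Banzhaf value $\mathbb E[v(W_{1/2}\cup x)-v(W_{1/2})]$ tends to 1 as $m\to\infty$, although $x$ is null in $v_{cen}$.

## 5 The Worst Case of Helping Centrality

We return to the parameter $\Delta^*$ and drop the degree bound. The next result is the sharp replacement for [1, Theorem 7].

**Theorem 4.** *Fix $D\geq1$. Consider all graphs and normalized CSG with $\Delta^*=D$ in which each player has at most one skill. The infimum of $HC(x)$ over these instances is*

$$-\frac13\quad\text{if }D=1,\qquad\qquad-(D+1)^{-1-1/D}\quad\text{if }D\geq2.$$

*For $D\geq2$ it is approached on trees, with one task and two skills.*

For $D\ge2$, players with several skills can do worse.

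**Example 3.** Let $G$ consist of a clique $Q$ of size $D+1$ and an isolated vertex $x$. Take as blockers the set $Q$ and the pairs $\{x,y\}$ with $y\in Q$, so that $\Delta^*=D$. This is the classical apex game.

Player $x$ is pivotal in $v$ unless it arrives first or last, so $\sigma=D/(D+2)$. A coalition wins in $v_{cen}$ iff it meets $Q$, so $\sigma'=0$. Hence $HC(x)=-1/(D+2)$.

This is close to the worst possible value.

**Theorem 5.** *In every normalized CSG on a graph with $\Delta^*=D\geq1$, every player satisfies $\sigma-\sigma'\leq D/(D+1)$. Consequently, the infimum of $HC(x)$ over these instances lies between $-1/(D+1)$ and $-1/(D+2)$.*

Definition 1 trivially gives $HC\geq-1/D$. For large $D$, the infima in Theorems 4 and 5 are both asymptotic to this trivial bound.

## 6 Related Work

The centrality extension of $v(S)=|S|$ goes back to Suri and Narahari [2], and its Shapley value was computed by Michalak et al. [3]. See [7] for a survey of the area. The general extension, the measure $HC$ and the nonnegativity question come from [1]. We know of no later work on that question.

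Theorem 3 has several precedents. Finner's inequality [6] and the tail bounds of Gavinsky et al. [8] apply to read-$d$ families without any monotonicity assumption, but they concern products and sums rather than arbitrary nondecreasing functions. Our induction over the variables follows Finner's, with a concavity lemma in place of Hölder's inequality. Liggett, Schonmann and Stacey [9] prove domination by product measures for general locally dependent fields with sufficiently extreme marginals. Spinka [10] studies domination for unions of independent random sets. Theorem 2 needs the exact dominating density at every value of the marginals.

Some special cases with the exact density are known. Disjoint blocks of identical bits are treated by Steif and Tykesson [11, Proposition 5.2], and there is a related comparison between binomial distributions and their mixtures [12, 13]. The closest result we know is that of Guo and Pan [14, Lemma 4.1]. They prove the case $d=2$ in which the $Y_i$ indicate the endpoints of independent random edges, and they also allow independent noise at the vertices. They process one edge at a time and check the increasing events on two bits.

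## 7 Conclusions and Open Problems

Letting coalitions enlist their neighbors can reduce a powerful player to a null player. Theorem 2 gives the exact extent of this effect under a degree bound. It follows that $HC$ should be read as a signed quantity. The other measure proposed in [1], $Help$, is nonnegative for monotone games by its definition and is unaffected.

Two questions remain.

1. We have not closed the gap in Theorem 5. Is the apex game the worst case for every $\Delta^*$?
2. The graphs of Example 2 are disconnected. What is the optimal guarantee for connected graphs, or for trees, of maximum degree $\Delta$?

# Supplemental Material

## 8 Proof of Theorem 1

**(a)** Suppose $G$ is complete. By linearity it suffices to prove $\sigma\le(\Delta^*+1)\sigma'$ for each task separately. Every nonempty coalition wins in $v_{cen}$, so $\sigma'=1/n$. Every blocker has at least $n-\Delta^*$ elements, so a losing coalition has at most $\Delta^*$ members. Thus $x$ can be pivotal only in the first $\Delta^*+1$ positions, and $\sigma\leq(\Delta^*+1)/n$.

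Suppose $G$ is not complete. There are distinct nonadjacent vertices $x,z$ with $z$ not isolated. Indeed, if $G$ has an isolated vertex, take it as $x$ and let $z$ be an endpoint of an edge. Otherwise any nonadjacent pair will do.

Give skill $R$ to $z$ and skill $L$ to the members of $C=N(z)\cup x$, and take the task $\{L,R\}$. The coalition $\{z\}$ loses and $\{z,x\}$ wins, so $\sigma>0$. Since $z$ has a neighbor, $\hat N(z)\subseteq\hat N(C)$. Hence a coalition wins in $v_{cen}$ iff it meets $\hat N(z)$. As $x\notin\hat N(z)$, we get $\sigma'=0$.

**(b)** Suppose the winning coalitions are those meeting $C$. Some blocker is contained in $C$, because $V\setminus C$ loses. Every blocker contains $C$, because each member of $C$ wins alone. So $C$ is a blocker. Players outside $C$ have $\sigma=0$, while for $x\in C$,

$$\sigma'=\frac1{|\hat N(C)|}\geq\frac1{|C|+\Delta^*}\geq\frac1{|C|(\Delta^*+1)}=\frac{\sigma}{\Delta^*+1}.$$

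Now suppose $v$ is not of this form.

*Case 1: some non-null player $x$ neither wins alone nor is a veto player.* Let $G$ be a clique on $V\setminus x$, with $x$ isolated. A coalition wins in $v_{cen}$ iff it meets $V\setminus x$. Hence $\sigma'=0<\sigma$.

*Case 2: every non-null player wins alone or is a veto player.* Let $C$ be the set of non-null players. They cannot all win alone, since $v$ would then have the excluded form. So some veto player does not win alone, and therefore nobody wins alone. It follows that all members of $C$ are veto players, that $k=|C|\geq2$, and that the winning coalitions are the supersets of $C$.

Fix $x\in C$, so $\sigma=1/k$. Let $G$ have a single edge $xy$, with $y\notin C$ if possible. By (1),

$$\sigma'=\int_0^1p^{k-1}(1-p)\,dp=\frac{\sigma}{k+1}\quad\text{if }y\notin C,$$

$$\sigma'=\int_0^1p^{n-2}(1-p)\,dp=\frac{\sigma}{n-1}\quad\text{if }C=V.$$

Since $k\geq2$ and $n\geq4$, in both cases $\sigma'<\sigma/2$. The graph has only one edge, so $\Delta^*=1$ and $HC(x)<0$. ∎

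## 9 Proof of Theorem 2(b)

Put $d=\Delta+1$ and consider the game of Example 2. It is monotone and normalized, hence a CSG.

**The value in $v$.** Let $A$ be the first time at which $\ell$ teams have been met, and $B$ the first time at which $k$ teams are complete. Then $A\leq B$, and $x$ is pivotal iff it arrives between these times. So $\sigma=\mathbb E[B-A]$.

Reversing time exchanges the first and last arrivals of each team. Since $k+\ell=m+1$, it follows that $1-A$ has the same distribution as $B$. Hence $\sigma=2\,\mathbb E B-1$.

The $d$-th power of the completion time of a team is uniform on $[0,1]$. So $B^d$ is the $k$-th smallest of $m$ independent uniform variables. If $m\to\infty$ and $k/(m+1)\to\rho$, then $B^d\to\rho$ in probability, and

$$\sigma\to2\rho^{1/d}-1. \tag{5}$$

**The value in $v_{cen}$.** The set $\hat N(S)$ is the union of the cliques that $S$ meets. Thus $x$ is pivotal iff it is the first of $Q_0$ to arrive and the number of teams met earlier lies in $\{\ell,\dots,k-1\}$. The number of teams met before $Q_0$ is uniform on $\{0,\dots,m\}$, independently of which member of $Q_0$ comes first. Therefore

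$$\sigma'=\frac{k-\ell}{d(m+1)}\to\frac{2\rho-1}{d}. \tag{6}$$

**Obtaining $\sigma=u$ exactly.** The pair $(\sigma,\sigma')$ is linear in $v$, and convex combinations of normalized CSG are normalized CSG. On the same graph, the game in which $x$ is a dictator has the pair $(1,1/d)$. The game in which a member of $Q_1$ is a dictator has the pair $(0,0)$.

- If $u=1$, use the first dictator game.
- If $\theta_\Delta\leq u<1$, put $\rho=(\frac{1+u}2)^d\in[\frac12,1)$ and $k=\lceil\rho(m+1)\rceil$. For large $m$ we have $1\le\ell\le k$. By (5) and (6), the pair tends to $(u,\varphi_\Delta(u))$. Mixing in one of the dictator games, with a weight tending to 0, makes $\sigma$ exactly $u$.
- If $u<\theta_\Delta$, take $m$ odd and $k=\ell$. Then $\sigma'=0$, and (5) gives $\sigma>u$ for large $m$. Mixing in the second dictator game gives the pair $(u,0)$. ∎

## 10 Proof of Theorem 3

Let $H$ be the multilinear extension of $h$. That is, $H(y)$ is the expectation of $h$ on a set containing each $i$ independently with probability $y_i$. Write $H_i$ and $H_{ij}$ for its partial derivatives.

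On $[0,1]^r$ we have $H_i\geq0$ and $H_{ii}=0$. For $j\neq i$, multilinearity gives $H_i=H_i|_{y_j=0}+y_jH_{ij}$. Hence $y_jH_{ij}\leq H_i$, and by symmetry

$$y_iy_jH_{ij}\leq\min\{y_iH_i,\ y_jH_j\}. \tag{7}$$

Define $\Phi(z)=H(z_1^{1/d},\dots,z_r^{1/d})$ for $z\in[0,1]^r$.

**Lemma 2.** *If $z\leq z'$ are points of $[0,1]^r$ that differ in at most $d$ coordinates, then $\Phi$ is concave on the segment joining them.*

*Proof.* Let $I$ be the set of coordinates in which the points differ. Put $z(t)=z+t(z'-z)$ and $y_i(t)=z_i(t)^{1/d}$. For $0<t<1$ and $i\in I$ we have $z_i(t)>0$, so we may set

$$c_i=\frac{z'_i-z_i}{d\,z_i(t)}>0,\qquad a_i=y_iH_i(y)\geq0.$$

Differentiation in $t$ gives $\dot y_i=c_iy_i$ and $\ddot y_i=-(d-1)c_i^2y_i$. Therefore

$$\frac{\mathrm d^2}{\mathrm dt^2}\Phi(z(t))=\sum_{\substack{i,j\in I\\ i\neq j}}c_ic_j\,y_iy_jH_{ij}-(d-1)\sum_{i\in I}a_ic_i^2 .$$

By (7), each term of the first sum is at most

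$$c_ic_j\min\{a_i,a_j\}\leq\tfrac12\big(a_ic_i^2+a_jc_j^2\big).$$

The first sum is thus at most $(|I|-1)\sum_{i\in I} a_ic_i^2$. Since $|I|\leq d$, the second derivative is nonpositive on $(0,1)$. Continuity extends concavity to $[0,1]$. ∎

We claim that every read-$d$ family $Z=(Z_1,\dots,Z_r)$ of nondecreasing **$[0,1]$-valued** functions of independent bits $X_1,\dots,X_m$ satisfies

$$\mathbb E\,\Phi(Z)\leq\Phi(\mathbb EZ). \tag{8}$$

We use induction on $m$, the case $m=0$ being trivial. Fix $X_1,\dots,X_{m-1}$. The values of $Z$ at $X_m=0$ and at $X_m=1$ satisfy the hypothesis of Lemma 2. Hence

$$\mathbb E_{X_m}\Phi(Z)\leq\Phi(\mathbb E_{X_m}Z).$$

The functions $\mathbb E_{X_m}Z_i$ are again nondecreasing and $[0,1]$-valued. Averaging creates no new dependence on a variable, so they form a read-$d$ family in the remaining bits. The induction hypothesis now gives (8).

Finally, take $Z=Y$. Since $Y_i^{1/d}=Y_i$, the left side of (8) is $\mathbb E\,h(\{i:Y_i=1\})$. The right side is $\mathbb E\,h(R)$. ∎

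## 11 Proof of Theorem 4

Put $e=\sigma-(D+1)\sigma'$, so that $HC(x)=-e/D$. Let

$$\kappa_D=\max_{0\le u\le1}(u-u^{D+1})=D\,(D+1)^{-1-1/D},$$

where the maximum is attained at $u_D=(D+1)^{-1/D}$. The sequence $\kappa_D$ is nondecreasing, with $\kappa_1=1/4$. Taking $u=1/2$ shows $\kappa_2>1/3$, and taking $u=2/3$ shows $\kappa_4>1/2$. The theorem therefore says that $\sup e=\max\{1/3,\kappa_D\}$.

**Upper bound on $e$.** By linearity, consider a single-task game in which each blocker has at most $D$ outside neighbors. If $x$ holds no required skill, then $\sigma=0$ and $e\leq0$. Otherwise let $s$ be its skill, and let $k$ be the number of copies required. The following cases cover all possibilities.

*Case 1: $k=n_s$.* Then $\{x\}$ is a blocker. So $\deg(x)\leq D$, and every coalition without $x$ loses. In the notation of Section 4.2, we have $v(\hat N(U_p))=0$ and $\int_0^1 g=\sigma$. By (2), (3) and Lemma 1,

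$$\sigma'\geq\int_0^1(1-p)^Dg(p)\,dp\geq\frac{\sigma^{D+1}}{D+1}.$$

Hence $e\leq\sigma-\sigma^{D+1}\leq\kappa_D$.

*Case 2: $n_s\geq3$.* The holders of $s$ have no other skill, so they are interchangeable in $v$. Shapley values are nonnegative and sum to 1. Thus $e\leq\sigma\leq1/3$.

*Case 3: $n_s=2$ and $k=1$.* Then $C=P(s)=\{x,y\}$ is a blocker. Let $E_1$ be the event that $x$ is pivotal in $v$, and $E_2$ the event that $x$ is the first of $\hat N(C)$ to arrive. We have $\Pr[E_1]=\sigma$ and $\Pr[E_2]\geq1/(D+2)$.

Both events imply that $x$ precedes $y$, which has probability $1/2$. When both occur, $x$ is pivotal in $v_{cen}$. Hence $\sigma'\geq\sigma+\frac1{D+2}-\frac12$, and

$$e\leq\sigma-\sigma'\leq\frac12-\frac1{D+2}.$$

This is at most $1/3$ for $D\leq4$, and less than $\kappa_D$ for $D\geq4$.

**Sharpness for $D=1$.** Give three players the same skill and require two copies. Join the two players other than $x$ by an edge. Then $\Delta^*=1$, $\sigma=1/3$ and $\sigma'=0$.

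**Sharpness for $D\geq2$.** Give $x$ skill $L$ and $D$ unskilled neighbors. To one of these neighbors attach $m$ leaves, each with skill $R$. The task requires one copy of $L$ and $k$ copies of $R$. The blocker $\{x\}$ has $D$ outside neighbors and every other blocker has one, so $\Delta^*=D$.

Let $A$ be the arrival time of the $k$-th holder of $R$. In $v$, player $x$ is pivotal iff it arrives after $A$. In $v_{cen}$, it is pivotal iff it arrives after $A$ and before all its neighbors. So

$$\sigma=\mathbb E[1-A],\qquad\sigma'=\mathbb E\int_A^1(1-p)^D\,dp=\frac{\mathbb E[(1-A)^{D+1}]}{D+1}.$$

Let $m\to\infty$ with $k/m\to1-u_D$. Then $1-A\to u_D$ in probability, and $e\to\kappa_D$. ∎

## 12 Proof of Theorem 5

By linearity, consider a single-task game in which each blocker has at most $D$ outside neighbors. Order $V\setminus x$ uniformly at random. For $0\leq j\leq n-1$, let $S_j$ consist of the first $j$ players.

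Let $b$ count the indices $j$ for which $S_j$ loses in $v$, and let $a$ count those for which $S_j\cup x$ loses in $v$. Define $b'$ and $a'$ in the same way for $v_{cen}$. Then

$$\sigma=\frac{\mathbb E[b-a]}n,\qquad\sigma'=\frac{\mathbb E[b'-a']}n.$$

Since $v_{cen}\geq v$, we have $a'\leq a$. Hence $\sigma-\sigma'\leq\mathbb E[b-b']/n$.

Condition on the set $M=S_{b-1}$, the longest losing prefix in $v$. Permuting the members of $M$ among themselves does not change the longest losing prefix. Their conditional order is therefore uniform.

Choose a blocker $C$ disjoint from $M$, depending only on the set $M$. Then $M$ contains $r\leq D$ members of $\hat N(C)$. Among $S_0,\dots,S_{b-1}$, the expected number of prefixes avoiding these $r$ players is $b/(r+1)$. All such prefixes lose in $v_{cen}$. It follows that $\mathbb E\,b'\geq\mathbb E\,b/(D+1)$, and since $b\leq n$,

$$\sigma-\sigma'\leq\frac D{D+1}\cdot\frac{\mathbb E\,b}n\leq\frac D{D+1}.$$

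Finally, $HC(x)\geq(\sigma'-\sigma)/D\geq-1/(D+1)$, while Example 3 attains $-1/(D+2)$. ∎
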